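\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\card}{card}
\newcommand{\pf}{\noindent\textit{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{The Optimal Noise Gain of Secure Sensor Fusion\\ in Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Automated vehicles and other cyber-physical systems defend against spoofed sensors by measuring the same quantity several times. Suppose that at most $q$ of $N$ sensors are attacked at each time, with $1\le q<N/2$, and that the noise bound is unknown. Yang and Lv showed that a scalar quantity can then be estimated with an error of at most three times the noise bound. The median lowers this gain to one, but for vector measurements a gain of one is impossible in general. In this paper, we determine the smallest gain that can be guaranteed in all finite-dimensional normed spaces, provided that $N\ge(q+1)^2$. It equals
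\[
1+\frac{2q(N-2q)}{2(N-2q)^2+q^2-\gcd(N,q)^2}.
\]
The condition on $N$ has the right order of magnitude. In the same range, knowledge of the noise bound lowers the optimal gain if and only if $q$ does not divide $N$. For smaller $N$, we find the optimal gain when $q$ or $N-2q$ divides $N$, and give bounds otherwise. Worked examples illustrate the results.
\end{abstract}

\section{Introduction}
Connected and automated vehicles act on the readings of radars, LiDARs and cameras, all of which can be spoofed from a distance with inexpensive equipment \cite{petit,yan}. A common defense is to measure each critical quantity with several sensors and to fuse the readings. Many such quantities are vectors, for instance a relative pose or a list of lane coordinates. Their tolerances are described by a symmetric convex set, such as a polytope, and hence by a norm that need not be Euclidean. An attacker who hides within the sensor noise can still displace the fused value. Safety margins must therefore cover the \emph{noise gain}, which is the worst-case ratio between the fusion error and the noise bound.

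The role of redundancy in estimation under attacks is well understood \cite{fawzi,chong}, and interval fusion with known noise bounds goes back to \cite{marzullo}. In \cite{yanglv}, Yang and Lv consider $N$ scalar sensors with unknown noise bounds, of which a time-varying set of at most $q<N/2$ is attacked. Their main theorem provides the gain $3$. In the scalar case the median has the optimal gain $1$, by the trimming argument of \cite{dolev}. In dimension $n$, the gain $1$ remains available if $N>(n+1)q$, since the estimate can then be placed in the convex hull of the attack-free readings \cite{mendes}. Relaxations of this hull condition are studied in \cite{xiang}. Without any restriction on the dimension, the median-distance procedures in \cite{hsu} have gains $3$ and $2$. With $\alpha=q/N$, the geometric median has gain at most $2(1-\alpha)/(1-2\alpha)$ in normed spaces and $(1-\alpha)/\sqrt{1-2\alpha}$ in Euclidean spaces \cite{minsker}. The analysis of minimum-diameter averaging in \cite{farhadkhani} yields a gain $1+O(\alpha)$. Further dimension-free guarantees for Euclidean balls are given in \cite{cambus,milentijevic}. We are not aware of an earlier determination of the best gain that is valid for all norms.

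Our approach draws on several known ideas. The algorithm is a minimax rule, similar to the one proposed for Euclidean enclosing balls in \cite{cambus}. We analyze it with the dual criterion for the intersection of balls, see \cite{lima}. The lower bounds use hyperplane sections of a cube, which are extremal in the related problems of \cite{bohnenblust,grunbaum}. The greatest common divisor enters through Tits' dimension count for systems of subspaces \cite{bgp}, which we apply to fractional covers of the set of sensors.

In this paper, we find the optimal gain over all finite-dimensional normed spaces for every $q\ge1$ and every $N\ge(q+1)^2$. With $m=N-2q$ and $g=\gcd(N,q)$, it is
\begin{equation}\label{Gamma}
\Gamma(N,q)=1+\frac{2qm}{2m^2+q^2-g^2}.
\end{equation}
That is, our algorithm has gain at most $\Gamma(N,q)$ in every such space, and there is a space of dimension less than $N$ in which no algorithm does better. For all $N>2q$, the same algorithm has gain less than $2$, and in the scalar setting of \cite{yanglv} it has gain $1$. Our optimality statements concern the worst norm; a particular norm, such as the Euclidean one, may allow a smaller gain. We do not claim that the algorithm runs in polynomial time.

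Section II fixes the notation, and Section III introduces the model. Lower bounds for arbitrary algorithms are derived in Section IV. Section V contains the fusion algorithm and the main theorem. Known noise bounds are treated in Section VI. Examples follow in Section VII, and Section VIII concludes.

\section{Preliminaries}
\subsection{Notation}
Throughout, $X$ is a real normed space of finite dimension $n\ge1$, with norm $|\cdot|$. We write $[N]=\{1,\ldots,N\}$, and we call a subset of $[N]$ with exactly $q$ elements a $q$-set. The symbol $\mathbf 1[\cdot]$ denotes an indicator, and $s_+=\max\{s,0\}$. For integers $1\le q<N/2$, we let
\[
m=N-2q,\qquad g=\gcd(N,q),\qquad \mu=\frac mq,\qquad \gamma=1-\frac{g^2}{q^2},\qquad G=\mu+\frac{\gamma}{2\mu}.
\]
Then \eqref{Gamma} reads $\Gamma(N,q)=1+1/G$.

\begin{definition}[Exact Cover]
An exact cover assigns a weight $w_B\ge0$ to every nonempty $B\subset[N]$ with $\card(B)\le q$, in such a way that $\sum_{B\ni i}w_B=1$ for all $i\in[N]$. Sets with fewer than $q$ elements are called short.
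\end{definition}

\subsection{Intersections of balls}
We need the following standard fact.

\begin{lemma}\label{balls}
Suppose that a family of closed balls in $X$ has no common point. Then there are $M\le n+1$ of these balls, with centers $x_j$ and radii $R_j$, numbers $\lambda_j>0$ with sum one, and linear functionals $f_j$ of norm one, such that
\[
\sum_j\lambda_jf_j=0,\qquad -\sum_j\lambda_jf_j(x_j)>\sum_j\lambda_jR_j .
\]
\end{lemma}
\pf By Helly's theorem, some $M\le n+1$ of the balls have no common point. Their product is a compact convex subset of $X^M$ that misses the diagonal subspace. Separation gives functionals $\phi_j$ with $\sum_j\phi_j=0$ and $\sum_j(\phi_j(x_j)+R_j\|\phi_j\|)<0$. Discard the zero functionals, scale so that $\sum_j\|\phi_j\|=1$, and write $\phi_j=\lambda_jf_j$.\epf

\section{System Description}
At time $t$, the sensors report
\[
D_i(t)=d(t)+\nu_i(t)+\eta_i(t),\qquad i\in[N],
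\]
where $d(t)\in X$ is the quantity of interest, $\nu_i(t)\in X$ is noise, and $\eta_i(t)\in X$ is the attack signal. The noise bound $\|\nu\|_\infty=\max_i\sup_t|\nu_i(t)|$ is finite. Except in Section VI, it is unknown. The model of \cite{yanglv} is the case $X=\mathbb R$.

\begin{assumption}\label{as}
At each time $t$, at most $q$ of the vectors $\eta_i(t)$ are nonzero, where $q$ is known and $1\le q<N/2$.
\end{assumption}

The attacked sensors may change with time, and the values they report are arbitrary. A fusion algorithm is any map from the present and past readings to an estimate $\hat d(t)\in X$. Its error is $e(t)=\hat d(t)-d(t)$.

\begin{definition}[Noise Gain]
An algorithm has gain $\kappa$ if $|e(t)|\le\kappa\|\nu\|_\infty$ for all $t$ and all signals that satisfy Assumption \ref{as}. We denote by $\kappa(X)$ the infimum of the gains of all algorithms on $X$, and by $\kappa^*(N,q)$ the supremum of $\kappa(X)$ over all finite-dimensional normed spaces.
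\end{definition}

\section{Limits on the Noise Gain}
We first turn a weighted family of attack sets into readings that have several conflicting explanations.

\begin{lemma}\label{construction}
Let $W_1,\ldots,W_M\subset[N]$, not necessarily distinct, have at most $q$ elements each. Let $w_k>0$ satisfy $\sum_{k:\,i\in W_k}w_k=1$ for all $i$, and put $T=\sum_kw_k$ and $r_k=T-1-w_k$. Suppose that $\lambda_1,\ldots,\lambda_M>0$ have sum one and that
\begin{equation}\label{height}
w_j/\lambda_j\le2r_k\qquad\text{for all }j,k.
\end{equation}
Then there is a space $X$ of dimension $M-1$ with $\kappa(X)\ge1+1/\sum_k\lambda_kr_k$.
\end{lemma}
\pf Let $X=\{v\in\mathbb R^M:\sum_j\lambda_jv^{(j)}=0\}$, with the maximum norm. Put $\theta_j=w_j/\lambda_j$, and define points $D_i$ and $x_k$ by their coordinates
\[
D_i^{(j)}=\theta_j\mathbf 1[i\in W_j]-1,\qquad x_k^{(j)}=\theta_j\mathbf 1[j\ne k]-r_k-1 .
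\]
The points $D_i$ lie in $X$ by the covering condition. The points $x_k$ lie in $X$ because $T-w_k-r_k-1=0$.

Let $i\notin W_k$. The $k$-th coordinate of $D_i-x_k$ is $r_k$. For $j\neq k$, its $j$-th coordinate is $r_k$ or $r_k-\theta_j$, which lies in $[-r_k,r_k]$ by \eqref{height}. Hence $|D_i-x_k|=r_k$. For each $k$, the constant readings $D_1,\ldots,D_N$ are therefore explained by the value $d=x_k$, an attack on $W_k$, and noise with $\|\nu\|_\infty=r_k$.

An algorithm with gain $\kappa$ returns the same point $z\in X$ in all these scenarios, so
\[
\kappa r_k\ge|z-x_k|\ge z^{(k)}+r_k+1\qquad\text{for all }k.
\]
Multiply by $\lambda_k$, add, and use $\sum_k\lambda_kz^{(k)}=0$.\epf

Suitable attack sets come from the Euclidean algorithm.

\begin{lemma}\label{euclid}
For all integers $0<p<N$, there are $p$-element sets $W_k\subset[N]$ and positive integers $a_k$ such that
\[
\sum_{k:\,i\in W_k}a_k=p\quad(i\in[N]),\qquad \sum_ka_k=N,\qquad \sum_ka_k^2=p(N-p)+\gcd(N,p)^2 .
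\]
If $N\ge2p$, we can take $a_1=p$.
\end{lemma}
\pf We use induction on $N$. If $N=2p$, take two disjoint sets with $a_1=a_2=p$. If $N>2p$, take one set with $a_1=p$, together with the family for $(N-p,p)$ on the remaining elements. The sum of squares is then $p^2+p(N-2p)+\gcd(N,p)^2$, as required. If $N<2p$, take the family just constructed for $(N,N-p)$ and replace each set by its complement. Every element then has total weight $N-(N-p)=p$, and the two sums are unchanged.\epf

\begin{theorem}\label{lower}
Let $1\le q<N/2$.
\begin{enumerate}
\item If $N\ge4q$, then $\kappa(X)\ge\Gamma(N,q)$ for some $X$ of dimension less than $N$.
\item If $m$ divides $N$, then $\kappa^*(N,q)\ge1+2q/N$.
\item If $N>3q$, then $\kappa^*(N,q)\ge1+1/(\lceil N/q\rceil-2)$.
\end{enumerate}
\end{theorem}
\pf \textbf{1)} Take the family of Lemma \ref{euclid} with $p=q$, and let $w_k=a_k/q$. It has $M\le N$ members, and
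\[
w_1=1,\qquad T=\mu+2,\qquad r_k=\mu+1-w_k\ge\mu,\qquad \sum_kw_k(1-w_k)=\gamma .
\]
Choose $\lambda_k=w_k/(2\mu)$ for $k\ge2$, and $\lambda_1=(\mu-1)/(2\mu)$. These numbers have sum one. Since $\mu\ge2$, we have $w_j/\lambda_j\le2\mu$ for all $j$, so \eqref{height} holds. Finally,
\[
\sum_k\lambda_kr_k=\mu+\sum_k\lambda_k(1-w_k)=\mu+\frac{\gamma}{2\mu}=G,
\]
and Lemma \ref{construction} gives the claim.

\textbf{2)} The number $a=2q/m$ is an integer, and $aN=(2a+2)q$. Write out the list $1,\ldots,N$ a total of $a$ times, and cut the result into $M=2a+2$ consecutive blocks of length $q$. Apply Lemma \ref{construction} to these blocks with $w_k=1/a$ and $\lambda_k=1/M$. Here $r_k=(a+1)/a=N/(2q)$, and \eqref{height} holds with equality.

\textbf{3)} Partition $[N]$ into $M=\lceil N/q\rceil\ge4$ sets with at most $q$ elements, and take $w_k=1$ and $\lambda_k=1/M$. Then $r_k=M-2$, and \eqref{height} holds because $M\le2(M-2)$.\epf

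\section{Secure Sensor Fusion under Sensor Attacks}
We work at a fixed time and drop the argument $t$. The smallest noise level at which a value $x\in X$ explains the readings is
\begin{equation}\label{alg1}
\pi(x)=\min_{J\subset[N]:\ \card(J)=N-q}\ \max_{i\in J}|D_i-x| .
\end{equation}
For $c\ge1$, consider the compact convex set
\begin{equation}\label{alg2}
Z(c)=\{z\in X:\ |z-x|\le c\,\pi(x)\text{ for all }x\in X\}.
\end{equation}
The fusion algorithm returns any point
\begin{equation}\label{alg3}
\hat d\in Z(c^*),\qquad c^*=\min\{c\ge1:Z(c)\ne\emptyset\}.
\end{equation}
We show below that $Z(2)$ is nonempty. The minimum then exists, because the sets $Z(c)$ are compact and nested. Assumption \ref{as} gives $\pi(d)\le\|\nu\|_\infty$, and hence
\begin{equation}\label{err}
|e|\le c^*\|\nu\|_\infty .
\end{equation}

It remains to bound $c^*$. We first prove that the weights of Lemma \ref{euclid} are extremal. We then show that every obstruction to $Z(c)\ne\emptyset$ produces an exact cover.

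\begin{lemma}\label{cover}
Every exact cover satisfies
\begin{equation}\label{coverineq}
\sum_{\card(B)=q}w_B(1-w_B)+\sum_{B\text{ short}}w_B\ \ge\ \gamma .
\end{equation}
\end{lemma}
\pf The exact covers form a bounded rational polytope, and the left side of \eqref{coverineq} is concave. We may therefore assume that $w$ is a vertex. Then $w$ is rational, and it is the only exact cover whose support is contained in that of $w$. Let $L$ be the least common denominator of its entries, and put $n_B=Lw_B$. We claim that
\begin{equation}\label{tits}
\sum_Bn_B(L-n_B)\ge L^2-1 .
\end{equation}

Choose $\sum_Bn_B$ vectors in $\mathbb C^L$ such that any $L$ of them are linearly independent, for instance distinct Vandermonde vectors. Distribute them so that the set $B$ receives $n_B$ vectors, and let $V_B$ be the span of these. Since $\sum_{B\ni i}n_B=L$, we have $\dim V_B=n_B$ and
\begin{equation}\label{direct}
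\mathbb C^L=\bigoplus_{B\ni i}V_B\qquad\text{for every }i\in[N].
\end{equation}
Let $\mathcal A$ be the space of $L\times L$ complex matrices $A$ with $AV_B\subset V_B$ for all $B$. The set $B$ imposes $n_B(L-n_B)$ linear conditions on $A$, so
\[
\dim\mathcal A\ge L^2-\sum_Bn_B(L-n_B).
\]
Take $A\in\mathcal A$, and let $K\ne\{0\}$ be one of its eigenspaces. As $A$ preserves every summand in \eqref{direct}, we have $K=\bigoplus_{B\ni i}(K\cap V_B)$ for every $i$. Thus the numbers $\dim(K\cap V_B)/\dim K$ form an exact cover whose support is contained in that of $w$. This cover must be $w$. By the choice of $L$, we get $\dim K=L$, so $A$ is a multiple of the identity. Hence $\dim\mathcal A=1$, which proves \eqref{tits}.

By \eqref{tits}, the left side of \eqref{coverineq} equals
\[
\sum_Bw_B(1-w_B)+\sum_{B\text{ short}}w_B^2\ \ge\ 1-\frac1{L^2}+\sum_{B\text{ short}}w_B^2 .
\]
If some short set has positive weight, that weight is at least $1/L$, and the right side is at least $1$. Otherwise, adding the covering equations gives $q\sum_Bn_B=NL$. Then $q/g$ divides $L$, and $1-1/L^2\ge\gamma$.\epf

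\begin{definition}[Test]\label{test}
A test for the readings $D_1,\ldots,D_N$ consists of the following data for $j=1,\ldots,M$: a point $x_j\in X$; a $q$-set $W_j$, with complement $H_j$; a radius $r_j\ge\max_{i\in H_j}|D_i-x_j|$; a weight $\lambda_j>0$; and a functional $f_j$ of norm one. We require $\sum_j\lambda_j=1$ and $\sum_j\lambda_jf_j=0$, and we order the indices so that $r_1$ is the smallest radius. The mean radius and the excess of the test are
\[
\bar r=\sum_j\lambda_jr_j,\qquad E=\sum_j\lambda_jf_j(z-x_j)-\bar r,
\]
where $E$ does not depend on $z\in X$.
\end{definition}

Given a test, let $u_j(i)=f_j(D_i-x_j)-r_j$. The following relations hold for all $j$ and $k$:
\begin{align}
&\textstyle\sum_j\lambda_ju_j(i)=E\qquad(i\in[N]),\label{u1}\\
&u_j(i)\le0\qquad(i\in H_j),\label{u2}\\
&u_j(i)-u_j(l)\le2r_k\qquad(i,l\in H_k),\label{u3}\\
&\textstyle\sum_j\lambda_j\max_{H_k}u_j\le E+r_k.\label{u4}
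\end{align}
The first three are immediate from Definition \ref{test}. For the last one, note that $u_j(i)\le f_j(x_k-x_j)+r_k-r_j$ for $i\in H_k$, and average over $j$. Note also that any two of the sets $H_j$ intersect, because $2q<N$.

Multiplying all readings, points and radii by a positive constant multiplies $E$ and $\bar r$ by that constant. We call this operation rescaling.

\begin{lemma}\label{levels}
Consider a test with $E>0$. After rescaling, we have $E=1-\varepsilon$ with $0\le\varepsilon<1$, and there is an exact cover $w$ with the following properties.
\begin{enumerate}
\item[(a)] $\sum_{B\not\subset W_k}w_B\le1+r_k$ for every $k$.
\item[(b)] $\sum_{B\subset W_1}w_B\le1$.
\item[(c)] There are numbers $\varepsilon_B\ge0$, with sum at most $\varepsilon$, such that every $q$-set $B\ne W_1$ satisfies
\[
w_B\le2r_1\sum_{j:\,W_j=B}\lambda_j+\varepsilon_B .
\]
\end{enumerate}
Moreover, $r_1\ge\mu$.
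\end{lemma}
\pf Let $\varepsilon_j=-\min_k\max_{H_k}u_j$, and let $k(j)$ attain this minimum. By \eqref{u2}, $\varepsilon_j\ge0$. Put $\varepsilon=\sum_j\lambda_j\varepsilon_j$, and rescale so that $E+\varepsilon=1$. By \eqref{u1}, the functions $\tilde h_j=(u_j+\varepsilon_j)_+$ satisfy $\sum_j\lambda_j\tilde h_j(i)\ge1$ for all $i$. Define
\[
h_j(i)=\frac{\tilde h_j(i)}{\sum_l\lambda_l\tilde h_l(i)} .
\]
Then $0\le h_j\le\tilde h_j$ and $\sum_j\lambda_jh_j(i)=1$. Since $u_j+\varepsilon_j\le0$ on $H_{k(j)}$, the support of $h_j$ has at most $q$ elements. Furthermore,
\begin{equation}\label{h}
\max_{H_j}h_j\le\varepsilon_j,\qquad \max_{H_k}h_j\le2r_k,\qquad \sum_j\lambda_j\max_{H_k}h_j\le1+r_k .
\end{equation}
The first bound follows from \eqref{u2}. The second follows from \eqref{u3} with $l\in H_k\cap H_{k(j)}$. The third follows from \eqref{u4}, because $\max_{H_k}u_j+\varepsilon_j\ge0$ and therefore $\max_{H_k}\tilde h_j=\max_{H_k}u_j+\varepsilon_j$.

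For a function $h\ge0$ on $[N]$ and a nonempty set $B$, let $\ell_B(h)$ be the length of the interval of all $s\ge0$ with $\{i:h(i)>s\}=B$. For every nonempty $J\subset[N]$,
\begin{equation}\label{layer}
\sum_{B:\,B\cap J\ne\emptyset}\ell_B(h)=\max_Jh .
\end{equation}
Define $w_B=\sum_j\lambda_j\ell_B(h_j)$. Taking $J=\{i\}$ in \eqref{layer} shows that $w$ is an exact cover. Taking $J=H_k$ and using \eqref{h} gives (a).

A $q$-set $B\ne W_1$ meets $H_1$, so $\ell_B(h_j)\le2r_1$ for all $j$. This gives the inequality in (c) with
\[
\varepsilon_B=\sum_{j:\,W_j\ne B}\lambda_j\ell_B(h_j).
\]
A $q$-set $B\ne W_j$ meets $H_j$, so $\sum_B\varepsilon_B\le\sum_j\lambda_j\max_{H_j}h_j\le\varepsilon$.

To obtain (b), we modify $w$ on the subsets of $W_1$ only, which does not affect (c). Let $h_0(i)$ be the total weight of the sets $B\subset W_1$ that contain $i$, so that $h_0\le1$. For $B\subset W_1$, replace $w_B$ by $\ell_B(h_0)$. By \eqref{layer}, the result is again an exact cover, and it satisfies (b). The subsets of $W_1$ now contribute $\max_{H_k}h_0$ to the sum in (a). They contributed at least this much before, since every set that contains a point of $H_k$ is counted in that sum. Thus (a) is preserved.

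Finally, adding the covering equations over $i\in H_1$ gives
\[
N-q\le q\sum_{B\not\subset W_1}w_B\le q(1+r_1),
\]
which is $r_1\ge\mu$.\epf

We can now state the main result. Its first part collects elementary bounds that hold for all $N>2q$; the bound in terms of $n$ is Gr\"unbaum's inequality for expansion constants \cite{grunbaum}. The second part matches Theorem \ref{lower}.

\begin{theorem}\label{main}
Let $X$ be a real normed space of finite dimension $n$, let Assumption \ref{as} hold, and let $e(t)$ be the error of the algorithm \eqref{alg1}--\eqref{alg3}.
\begin{enumerate}
\item For all $t$,
\[
|e(t)|\le\left(1+\min\left\{\frac{q}{N-2q},\ \frac{2q}{N},\ \frac{n-1}{n+1}\right\}\right)\|\nu\|_\infty .
\]
\item If $N\ge(q+1)^2$, then for all $t$,
\[
|e(t)|\le\left(1+\frac{2q(N-2q)}{2(N-2q)^2+q^2-\gcd(N,q)^2}\right)\|\nu\|_\infty .
\]
\end{enumerate}
\end{theorem}
\pf Let $\beta\ge0$, and suppose that $Z(1+\beta)$ is empty. Apply Lemma \ref{balls} to the balls in \eqref{alg2}. Let $r_j=\pi(x_j)$, and let $H_j$ be a minimizing set in \eqref{alg1}. We obtain a test with $M\le n+1$ and $E>\beta\bar r$. By \eqref{err}, it thus suffices to prove $E\le\beta\bar r$ for the stated values of $\beta$ and every test with $M\le n+1$. We may assume that $E>0$, and we rescale as in Lemma \ref{levels}. In particular, all radii are positive.

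\textbf{1)} We have $E\le1$ and $\bar r\ge r_1\ge\mu$, so $E/\bar r\le q/m$.

Next, let $p_i=\sum_{j:\,i\in W_j}\lambda_j$. The average of these numbers is $\alpha=q/N$. For $i\in H_k$, relations \eqref{u2} and \eqref{u3}, with $l\in H_j\cap H_k$, give $u_j(i)\le2r_k\mathbf 1[i\in W_j]$. Hence $E\le2r_kp_i$ by \eqref{u1}. Divide by $2r_k$, average over $i\in H_k$, and then average over $k$. Two applications of Jensen's inequality give
\[
\frac{E}{2\bar r}\le\sum_k\lambda_k\frac{E}{2r_k}\le\frac{1}{N-q}\sum_{i=1}^Np_i(1-p_i)\le\frac{N\alpha(1-\alpha)}{N-q}=\frac qN .
\]

Lastly, $|x_j-x_k|\le r_j+r_k$, because $H_j$ meets $H_k$. Taking $z=x_k$ in Definition \ref{test} gives
\[
E\le\sum_{j\ne k}\lambda_j(r_j+r_k)-\bar r=(1-2\lambda_k)r_k .
\]
Dividing by $r_k$ and averaging, we get $E/\bar r\le1-2\sum_k\lambda_k^2\le1-2/(n+1)$. This proves the first part, and it shows that $Z(2)\ne\emptyset$.

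\textbf{2)} We must show that $\bar r\ge GE$. Write $r=r_1$, let $w$ be the cover of Lemma \ref{levels}, and put
\[
T=\sum_Bw_B,\qquad Y=\sum_{B\text{ short}}w_B,\qquad \tau=r+2-T .
\]
Properties (a) and (b) give $\tau\ge0$. Adding all covering equations gives $N=\sum_B\card(B)\,w_B\le qT-Y$. Since $N/q=\mu+2$, this means that
\begin{equation}\label{waste}
Y/q+\tau\le r-\mu .
\end{equation}

For a $q$-set $B$, let $y_B$ be the total weight of its proper subsets, and define
\[
\delta_B=1-w_B-y_B-\tau\le1,\qquad S=\sum_{\card(B)=q}w_B\delta_B .
\]
We estimate $S$ from above and from below.

If $W_k=B$, then (a) reads $T-w_B-y_B\le1+r_k$, which is the same as $\delta_B\le r_k-r$. In particular, $\delta_{W_1}\le0$. Discarding the terms with $\delta_B\le0$ and applying (c) to the others, we obtain
\begin{equation}\label{Sup}
S\le2r\sum_j\lambda_j(r_j-r)+\varepsilon=2r(\bar r-r)+\varepsilon .
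\end{equation}

For the lower bound, the $q$-sets that contain a given nonempty set have total weight at most one, so $\sum_{\card(B)=q}w_By_B\le Y$. The total weight of all $q$-sets is at most $N/q=\mu+2$. By Lemma \ref{cover} and \eqref{waste},
\begin{equation}\label{Slow}
S\ge(\gamma-Y)-Y-(\mu+2)\tau\ge\gamma-C(r-\mu),\qquad C=\max\{2q,\ \mu+2\}.
\end{equation}
Combining \eqref{Sup} and \eqref{Slow} with $G=\mu+\gamma/(2\mu)$ yields
\begin{equation}\label{final}
2r(\bar r-G)\ge2r(r-G)+\gamma-C(r-\mu)-\varepsilon=(r-\mu)\Big(2r-\frac\gamma\mu-C\Big)-\varepsilon .
\end{equation}

The hypothesis $N\ge(q+1)^2$ is equivalent to $\mu\ge q+1/q$. It implies $\mu-\gamma/\mu\ge q$, and hence $2\mu-\gamma/\mu\ge\mu+q\ge2q$. For $q\ge2$, this also gives $2\mu-\gamma/\mu\ge\mu+2$. For $q=1$, the latter inequality holds because $\gamma=0$ and $\mu\ge2$. Thus $2\mu-\gamma/\mu\ge C$. As $r\ge\mu$, the right side of \eqref{final} is at least $-\varepsilon$. Since $2rG\ge1$, we conclude that
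\[
\bar r\ge G-\frac{\varepsilon}{2r}\ge G(1-\varepsilon)=GE,
\]
as required.\epf

\begin{corollary}\label{exact}
Let $1\le q<N/2$.
\begin{enumerate}
\item If $N\ge(q+1)^2$, or if $q$ divides $N$ and $N\ge4q$, then $\kappa^*(N,q)=\Gamma(N,q)$.
\item If $N-2q$ divides $N$, in particular if $N=2q+1$ or $N=2q+2$, then $\kappa^*(N,q)=1+2q/N$.
\item For all $N\ge4q$, we have $0\le\kappa^*(N,q)-\Gamma(N,q)\le q^3/(2m^3)$.
\end{enumerate}
\end{corollary}
\pf Combine Theorems \ref{lower} and \ref{main}. Here we use that $(q+1)^2\ge4q$, that $G=\mu$ when $q$ divides $N$, and that $1/\mu-1/G\le1/(2\mu^3)$.\epf

\begin{remark}\label{threshold}
A quadratic condition on $N$ is unavoidable in part 2 of Theorem \ref{main}. Suppose that $q$ divides $N+1$, that $N\ge4q$, and that $2m<q^2-1$. Then part 3 of Theorem \ref{lower} gives $\kappa^*(N,q)\ge1+q/(m+1)>\Gamma(N,q)$. For every $q\ge6$, some $N>q^2/2$ satisfies these conditions.
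\end{remark}

\begin{remark}
The slightly larger gain $1+q/m$ is attained by a simpler rule. Let $x_0$ minimize $\pi$, let $J$ be its minimizing set in \eqref{alg1}, and put $z=(\sum_{i\in J}D_i-qx_0)/m$. Choose $m$ attack-free sensors $I\subset J$. Then
\[
m(z-d)=\sum_{i\in I}(D_i-d)+\sum_{i\in J\setminus I}(D_i-x_0).
\]
Each of these $m+q$ terms has norm at most $\|\nu\|_\infty$, since $\pi(x_0)\le\pi(d)$.
\end{remark}

\section{Fusion with Known Noise Bounds}
In the scalar case, the median attains the optimal gain without using the noise bound. For general norms, this information can make a difference.

\begin{theorem}\label{known}
Let Assumption \ref{as} hold, and suppose that a number $b>0$ with $\|\nu\|_\infty\le b$ is known.
\begin{enumerate}
\item If $q$ does not divide $N$, then on every $X$ some algorithm guarantees $|e(t)|\le(1+q/(m+1))\,b$.
\item If $q$ divides $N$ and $N\ge4q$, then on some $X$ no algorithm guarantees an error bound smaller than $\Gamma(N,q)\,b$.
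\end{enumerate}
Consequently, for $N\ge(q+1)^2$, knowledge of the noise bound lowers the optimal gain over all norms if and only if $q$ does not divide $N$.
\end{theorem}
\pf \textbf{1)} It suffices to find a common point of the balls of radius $(1+q/(m+1))b$ centered at the points $x$ with $\pi(x)\le b$. By Lemma \ref{balls}, we need only show that $E\le qr/(m+1)$ for every test whose radii all equal the same number $r$. Assume that $E>0$.

By \eqref{u1} and \eqref{u2}, the sets $W_j$ cover $[N]$. As $q$ does not divide $N$, two of them are distinct and intersect, say $W_k$ and $W_l$. Choose $i_0\in W_k\setminus W_l$, and let $J=H_k\cup\{i_0\}$. Every set $B$ with at most $q$ elements satisfies
\[
\card(B\cap J)\le(q-1)\,\mathbf 1[B\not\subset W_k]+\mathbf 1[B\not\subset W_l].
\]
Indeed, if $B\subset W_k$, then $B\cap J\subset\{i_0\}$ and $i_0\notin W_l$. If $B\not\subset W_k$ and $B\subset W_l$, then $B\cap J\subset W_l\setminus W_k$, which has at most $q-1$ elements. In the remaining case the right side is $q$.

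Rescale as in Lemma \ref{levels}, multiply by $w_B$, and add. Property (a) gives $N-q+1\le q(1+r)$. Hence $qr/(m+1)\ge1\ge E$.

\textbf{2)} In the construction for part 3 of Theorem \ref{lower}, all scenarios have the same noise bound, which we may scale to $b$. The lower bound $1+q/m=\Gamma(N,q)$ therefore also applies to algorithms that know $b$.

For the last statement, $N\ge(q+1)^2$ gives $q^2-g^2<2m$, and so $1+q/(m+1)<\Gamma(N,q)$.\epf

\section{Numerical Examples}
\textbf{Example 1.} Corollary \ref{exact} gives the following exact values.
\begin{center}
\begin{tabular}{c|cccccccccc}
$(N,q)$&$(3,1)$&$(4,1)$&$(5,1)$&$(5,2)$&$(6,2)$&$(8,2)$&$(9,2)$&$(10,2)$&$(11,2)$&$(16,3)$\\ \hline
$\kappa^*(N,q)$&$5/3$&$3/2$&$4/3$&$9/5$&$5/3$&$3/2$&$73/53$&$4/3$&$129/101$&$67/52$
\end{tabular}
\end{center}
For $q\le2$, it covers every pair except $(7,2)$, for which our bounds give $3/2\le\kappa^*(7,2)\le11/7$.

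\medskip
\textbf{Example 2.} Let $N=9$ and $q=2$. Lemma \ref{euclid} leads to the attack sets $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ with weight $1$, and $\{7,8\}$, $\{8,9\}$, $\{7,9\}$ with weight $1/2$. The norm in Theorem \ref{lower} is the maximum norm on the five-dimensional space
\[
\{v\in\mathbb R^6:\ 3v^{(1)}+2v^{(2)}+2v^{(3)}+v^{(4)}+v^{(5)}+v^{(6)}=0\}.
\]
The readings have three explanations with noise bound $5/2$ and three with noise bound $3$, and $\sum_k\lambda_kr_k=53/20$. No algorithm therefore has gain below $73/53\approx1.377$, and the algorithm \eqref{alg1}--\eqref{alg3} attains this value. If the noise bound is known, Theorem \ref{known} gives the gain $4/3$ in the same space.

\section{Conclusion}
We have determined the optimal noise gain of secure sensor fusion over all finite-dimensional normed spaces for $N\ge(q+1)^2$, and also when $q$ or $N-2q$ divides $N$. For $N\ge(q+1)^2$, the gain involves the greatest common divisor of $N$ and $q$, and an unknown noise bound is costly exactly when $q$ does not divide $N$. The exact gain for the remaining pairs $(N,q)$ is left open. Remark \ref{threshold} shows that \eqref{Gamma} does not extend to all of them.

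\end{document}
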